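# Federated Unlearning: Exact Trade-offs between Verification, Stability and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a federated system can forget some of its clients while preserving its global performance and treating the other clients evenly. Shao, Lin, Cao and Luo measured these goals by metrics $V$, $S$ and $Q$, and stated a lower bound on $V+S$ for one mechanism with one learning rate. That bound fails as stated. For smooth strongly convex objectives, we replace it by a closed-form bound on $V+\lambda S$ that holds for every mechanism and is attained for every admissible value of its parameters. Under uniformly bounded heterogeneity, we also determine exactly which triples $(V,S,Q)$ can always be achieved. Finally, we compute the exact minimax loss caused by the absence of the departing clients. We give a mechanism that converges to this value, with lower bounds that match its finite-round guarantee up to absolute constants, including those in the exponent.

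## 1 Introduction

Data protection law allows users to withdraw their data from a trained model. In federated learning (FL), an entire client may withdraw, and federated unlearning (FU) must then update the model with the help of those who stay. When clients hold different data, this update changes the performance of the system and affects the remaining clients unevenly.

**On the trade-offs of FU under heterogeneous data.** Shao et al. [1] formalized these effects through a verification error $V$, an instability $S$ and an unfairness $Q$. Their main trade-off result [1, Theorem 5.10] concerns $T$ rounds of training on the remaining clients with a prescribed learning rate. It asserts that

$$V+S\ \ge\ C_s=\frac{p\,h_o^2}{\sqrt2\,\mu}+\delta+C_1. \tag{1}$$

Here $p$ is the weight of the departing clients, $h_o$ is the gradient discrepancy between the two groups at the trained model, and $\mu$ is the strong convexity constant. The term $\delta$ is the original training error, and $C_1$ collects an initial gap and noise terms. Remark 5.7 gives a two-client counterexample to (1), so the size of the trade-off remains to be determined.

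***Q:** What is the exact trade-off between the three metrics, and how closely can a mechanism approach it once the departing clients are gone?*

**Contributions.**

1. **The optimal verification–stability bound.** Theorem 5.5 gives the best possible lower bound on $V+\lambda S$ in terms of the curvature constants, $p$, and two measures of heterogeneity between the groups. For $L$-smooth objectives, the correct order of the first term of (1) is $p^2h^2/L$, where $h$ is the discrepancy at the original optimum.
2. **The three-way trade-off.** The joint behavior of $V$, $S$ and $Q$ was left open in [1, Section 5.3]. Theorem 5.8 gives the exact worst-case frontier under uniformly bounded heterogeneity.
3. **An optimal FU mechanism.** Theorem 6.3 gives the exact minimax excess of $V+\lambda S$ for mechanisms that cannot contact the departing clients. Theorem 6.4 adds rounds, local steps and gradient noise.

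## 2 Related Work

**Machine Unlearning & Federated Unlearning.** We use the setting and metrics of [1]. Later work addresses the side effects of FU through incentives [2], sharding [3] and multi-objective optimization [4]. Regehr, Kamath and Lowy [5] study minimax population risk under an indistinguishability requirement, which is a different criterion. We know of no earlier sharp bound for the metrics of [1].

**Optimization with partial information.** Cheng, Shomorony and Zhao [6] prove error floors for unlearning from indistinguishable datasets. Their missing information concerns the retained data, and their bounds are tight in order. Ours concerns the departing clients, and the floor is exact. Kuwaranancharoen and Sundaram [7] and Zamani, Glineur and Hendrickx [8] locate the possible minimizers of a sum with unknown summands. We instead minimize the worst-case objective gap. As in [8], a main tool is the smooth convex interpolation inequality [9].

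**Complexity of distributed optimization.** The two decaying terms in Theorem 6.4 have the classical form [10, 11, 12], and we derive them by adapting known techniques. The upper bound uses Nesterov's method [10] with growing batches [13]. The lower bound uses Nesterov's chain, split between clients as in [14] and randomly rotated as in [15], together with Le Cam's two-point method. The new parts are the exact floor and the surrogate that attains it.

## 3 Preliminaries

**Federated Learning (FL).** Client $i$ has an objective $f_i:\mathbb R^d\to\mathbb R$ and a weight $p_i>0$, with $\sum_i p_i=1$. The global objective $F=\sum_i p_if_i$ has minimizer $w^*$. Training returns a model $w^o$ with error $\delta=F(w^o)-F(w^*)$.

**Federated Unlearning (FU).** A set $\mathcal J$ of total weight $p\in(0,1)$ departs. With $p_i'=p_i/(1-p)$, put

$$R=\sum_{i\notin\mathcal J}p_i'f_i,\qquad U=\frac1p\sum_{j\in\mathcal J}p_jf_j,\qquad\text{so that}\quad F=(1-p)R+pU.$$

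In [1], the symbols $p,R,U$ are $P_{\mathcal J},F_{-\mathcal J},F_{\mathcal J}$. The minimizer of $R$ is $w^{r*}$. A mechanism returns a possibly random model $w^u$. We write $[x]_+=\max\{x,0\}$.

## 4 FU Metrics

**Definition 4.1** ([1]). Let $u_i=\mathbb Ef_i(w^u)-f_i(w^*)$ and $\bar u=\sum_{i\notin\mathcal J}p_i'u_i$. The verification, stability and fairness metrics are

$$V=\mathbb ER(w^u)-R(w^{r*}),\qquad S=\mathbb EF(w^u)-F(w^*),\qquad Q=\sum_{i\notin\mathcal J}p_i'\,|u_i-\bar u|.$$

We measure heterogeneity between the two groups by

$$h=\|\nabla R(w^*)-\nabla U(w^*)\|,\qquad \Delta=R(w^*)-R(w^{r*}).$$

Both have counterparts in (1): $h_o$ is the same gradient discrepancy evaluated at $w^o$, and $\Delta$ appears in $C_1$. Since $\nabla F(w^*)=0$,

$$g:=\|\nabla R(w^*)\|=ph.$$

## 5 Theoretical Analysis of the Trade-offs

We first treat verification and stability, and then add fairness. The proofs are in the appendices.

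**Assumption 5.1** (Curvature). Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 5.2** (Heterogeneity among remaining clients). For all $w$,
$$\sum_{i\notin\mathcal J}p_i'\|\nabla f_i(w)-\nabla R(w)\|^2\le\zeta^2+\beta^2\|\nabla R(w)\|^2.$$

**Assumption 5.3** (Noise). Each gradient query uses a fresh sample and returns an unbiased estimate with variance at most $\sigma^2$.

Assumption 5.1 is in force throughout. The others are used only where stated. For a stability weight $\lambda>0$, put

$$\ell=L-\mu,\qquad \kappa=L/\mu,\qquad A=1+\lambda(1-p),\qquad m=(1+\lambda)\mu.$$

If $h=0$, all three metrics vanish at $w^*$, so in this section we take $h>0$. Assumption 5.1 implies $g^2/(2L)\le\Delta\le g^2/(2\mu)$. We call parameters in this range *admissible*.

### 5.1 Trade-off between Verification and Stability

The most favorable remaining objective has curvature $\mu$ near $w^*$ and curvature $L$ near $w^{r*}$. To describe it, define

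$$s_{\rm lo}=\frac1\mu\Big(g-\sqrt{L(g^2-2\mu\Delta)/\ell}\Big),\qquad t_{\rm lo}=s_{\rm lo}+\frac{g-\mu s_{\rm lo}}L,$$

$$V_{\rm lo}(t)=\Delta-gt+\frac\mu2t^2+\frac\ell2[t-s_{\rm lo}]_+^2,\qquad S_{\rm lo}(t)=\frac\mu2t^2+\frac{(1-p)\ell}2[t-s_{\rm lo}]_+^2.$$

Substitution shows that $0\le s_{\rm lo}\le t_{\rm lo}\le g/\mu$ and $V_{\rm lo}(t_{\rm lo})=V_{\rm lo}'(t_{\rm lo})=0$.

**Lemma 5.4.** In every dimension and for every random model $w^u$, there is $t\in[0,t_{\rm lo}]$ such that $V\ge V_{\rm lo}(t)$ and $S\ge S_{\rm lo}(t)$.

**Theorem 5.5** (Optimal trade-off). For every instance, every FU mechanism and every $\lambda>0$,

$$V+\lambda S\ \ge\ C^*(\lambda):=\Delta-\frac{p^2h^2}{2m}+\frac{A\ell}{2m(m+A\ell)}\,[ph-ms_{\rm lo}]_+^2. \tag{2}$$

For every admissible $(\mu,L,p,h,\Delta)$, there is a one-dimensional instance on which the model $t$ has $(V,S,Q)=(V_{\rm lo}(t),S_{\rm lo}(t),0)$. On this instance, (2) is attained for every $\lambda$.

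The next corollary separates the quantities that appear in (1).

**Corollary 5.6.** Let $a=(1-p)L+p\mu$. Every mechanism satisfies the following bounds.

(a) $\displaystyle V+\lambda S\ge\frac{\lambda a}{L+\lambda a}\cdot\frac{p^2h^2}{2L}$, and the constant is best possible. In particular, $\displaystyle V+S\ge\frac{p^2h^2}{6L}$ if $p\le\frac12$.

(b) If $p\le\frac12$, then $\displaystyle V+S\ge\frac{\Delta}{1+\sqrt{12\kappa}}$. Some instance with $\Delta>0$ has a model with $\displaystyle V+S\le\frac{2\Delta}{\sqrt\kappa}$.

(c) If $p\le\frac12$, then $\displaystyle V+S\ge\frac1{6L}\big[ph_o-2\sqrt{pL\delta}\,\big]_+^2$.

**Remark 5.7.** Inequality (1) fails under its own hypotheses. Take two clients with $p=\frac12$, $R(x)=\frac12(x-1)^2$ and $U(x)=\frac12(x+1)^2$. Let $w^o=w^*=0$, $\mu=1$, $L>1$ and $\sigma=\zeta=\beta=0$. The learning rate prescribed in [1] is $1/(T\sqrt L)\le1$, so all iterates lie in $[0,1]$. Hence

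$$V+S=\tfrac12(1-x)^2+\tfrac12x^2\le\tfrac12.$$

However, $h_o=2$, $\delta=0$ and $C_1=\frac12(1-1/T)$, so $C_s\ge\sqrt2$ for every $T$. The true minimum of $V+S$ is $\frac14$, which equals $C^*(1)$.

The qualitative conclusion of [1], that heterogeneity forces a trade-off, is correct. Corollary 5.6 gives the role of each factor:

- *Weight of the departing clients.* For fixed $h$, the unavoidable loss is quadratic in $p$.
- *Gap between the two optima.* Only a fraction $\Theta(\kappa^{-1/2})$ of $\Delta$ is unavoidable in general.
- *Training error.* The error $\delta$ limits how well $h_o$ estimates $h$. It adds no loss for unrestricted mechanisms, since (2) does not involve $w^o$.

### 5.2 Trade-off among Verification, Stability and Fairness

Heterogeneity among the remaining clients does not by itself force a loss. Let two equally weighted remaining clients have objectives $\frac12(x\pm1)^2$, and let $U(x)=\frac12x^2$. Then $V=S=Q=0$ at $x=0$, although [1, Theorem 5.11] would give $2V+Q\ge\frac12$. We therefore ask which tolerances can be met on *every* instance with given parameters.

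The least favorable objective has its two curvatures in the opposite order. Define

$$s_{\rm hi}=\frac1L\Big(g-\sqrt{\mu(2L\Delta-g^2)/\ell}\Big),\qquad t_{\rm hi}=s_{\rm hi}+\frac{g-Ls_{\rm hi}}\mu,$$

$$V_{\rm hi}(t)=\Delta-gt+\frac L2t^2-\frac\ell2[t-s_{\rm hi}]_+^2,\qquad S_{\rm hi}(t)=\frac L2t^2-\frac{(1-p)\ell}2[t-s_{\rm hi}]_+^2.$$

Again $0\le s_{\rm hi}\le t_{\rm hi}$ and $V_{\rm hi}(t_{\rm hi})=V_{\rm hi}'(t_{\rm hi})=0$.

**Theorem 5.8** (Three-way trade-off). Fix admissible parameters and $\zeta,\beta\ge0$.

(a) On every instance satisfying Assumption 5.2, and for every $t\in[0,t_{\rm hi}]$, some model has
$$V=V_{\rm hi}(t),\qquad S\le S_{\rm hi}(t),\qquad Q\le\zeta t+\beta\big(\Delta-V_{\rm hi}(t)\big).$$
It can be chosen on the gradient flow curve of $R$ from $w^*$, including the endpoint.

(b) Let $\beta=0$. A triple of tolerances for $(V,S,Q)$ can be met on every such instance, with randomization allowed, if and only if it is coordinatewise at least
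$$\big(V_{\rm hi}(t),\,S_{\rm hi}(t),\,\zeta t\big)\quad\text{for some }t\in[0,t_{\rm hi}].$$

For $\beta=0$, the worst-case frontier is thus a single curve, along which stability and fairness improve together at the expense of verification. When $w^o=w^*$, early stopping of gradient flow on the remaining clients achieves all of it.

## 6 Optimizing FU under the Trade-offs

On a given instance, minimizing $V+\lambda S$ amounts to minimizing

$$H=R+\lambda F=AR+\lambda pU.$$

We define the *excess* of a mechanism as

$$\mathbb EH(w^u)-\min H=(V+\lambda S)(w^u)-\min_w\,(V+\lambda S)(w).$$

As in problem P3 of [1], the mechanism knows $\nabla U(w^o)$ but cannot query $U$. It also knows $w^o$, the weights, the constants $\mu,L,\lambda,\sigma$, and the remaining clients' gradients at $w^o$. We consider instances of any dimension with $\|\nabla H(w^o)\|\le G$. If $w^o=w^*$, this norm equals $ph$.

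We study two minimax values over this class.

- $\mathcal E_\infty$ is the minimax excess when the remaining objectives are known completely.
- $\mathcal E_{T,E}$ is the minimax excess after $T$ rounds under Assumption 5.3. In each round, every remaining client makes at most $E$ gradient queries. A query may depend on shared randomness, all answers from earlier rounds, and that client's answers in the current round. This covers local training and client sampling.

### 6.1 Balancing Verification and Stability

**FU Mechanism Design.** Put

$$M=m+\lambda p\ell,\qquad c=\sqrt{mM},\qquad \Pi=\frac{G^2}2\Big(\frac1{\sqrt m}-\frac1{\sqrt M}\Big)^2.$$

Our mechanism minimizes the surrogate

$$\widehat H(w)=AR(w)+\lambda p\langle\nabla U(w^o),w-w^o\rangle+\frac{c-A\mu}2\|w-w^o\|^2. \tag{3}$$

The idea of replacing $U$ by a quadratic is from [1], whose surrogate is (3) with $M$ in place of $c$. The geometric mean is what makes the mechanism optimal.

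> **Algorithm 1.** Set $\Lambda=c+A\ell$, $\theta=\sqrt{c/\Lambda}$, $K=\lceil T/2\rceil$ and $x=z=w^o$. For $k=1,\dots,K$:
>
> 1. Broadcast $y=(x+\theta z)/(1+\theta)$.
> 2. For $B_k=\lceil\frac{\theta T}4(1-\frac\theta2)^{K-k}\rceil$ rounds, collect $E$ stochastic gradients at $y$ from each remaining client.
> 3. Use their weighted average in (3) to form an unbiased estimate $\hat g$ of $\nabla\widehat H(y)$.
> 4. Set $x\leftarrow y-\hat g/\Lambda$ and $z\leftarrow(1-\theta)z+\theta(y-\hat g/c)$.
>
> Return $w^u=x$.

The number of rounds is an integer less than $K+T/2\le T+\frac12$, so it is at most $T$.

**Theoretical Analysis.** The first lemma controls the unknown part of the departing objective at two arbitrary points. The second turns a surrogate gap into a bound on the excess.

**Lemma 6.1.** Let $\chi$ be convex and $(M-m)$-smooth, with $\chi(0)=0$ and $\nabla\chi(0)=0$. For all $x,y$,
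$$\chi(x)-\chi(y)\le\tfrac12\big\|\sqrt M\,x-\sqrt m\,y\big\|^2.$$

**Lemma 6.2.** If $\mathbb E\widehat H(w^u)-\min\widehat H\le\varepsilon$, then the excess is at most $\big(\sqrt\Pi+\sqrt{M\varepsilon/c}\big)^2$.

**Theorem 6.3** (Exact cost of the clients' absence). For all $0<\mu<L$, $p\in(0,1)$ and $\lambda,G>0$,

$$\mathcal E_\infty=\Pi=\frac{G^2}2\left(\frac1{\sqrt{(1+\lambda)\mu}}-\frac1{\sqrt{(1+\lambda)\mu+\lambda p(L-\mu)}}\right)^2.$$

The minimizer of (3) attains this value.

**Theorem 6.4** (Finitely many rounds). Suppose that $n$ equally weighted clients remain. Let $T,E\ge1$ and $\tau^2=A^2\sigma^2/(nE)$.

(a) The excess of Algorithm 1 is at most
$$\left(\sqrt\Pi+\sqrt{\frac{G^2}m\,e^{-T/(2\sqrt\kappa)}+\frac{8\tau^2}{mT}}\right)^2.$$

(b) If $n\ge2$, $\kappa\ge2$ and $p\le\frac12$, then
$$\mathcal E_{T,E}\ \ge\ \max\left\{\Pi,\ \ \frac{G^2}{32m}\,e^{-24T/\sqrt\kappa},\ \ \frac{\min\{G^2,\tau^2/T\}}{144m}\right\}.$$
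This holds even if $w^o=w^*$.

Returning $w^o$ has excess at most $G^2/(2m)$, because $H$ is $m$-strongly convex. The better of this guarantee and (a) therefore matches (b), up to absolute constants in the factors and the exponent.

### 6.2 Discussion

1. *Size of the floor.* If $G=ph$ and $p\to0$ with the other parameters fixed, then $\Pi\sim\lambda^2\ell^2h^2p^4/(8m^3)$. The trade-off itself has order $p^2$, so the absence of a small group costs little. If instead $\lambda p\ell/m\to\infty$, then $\Pi\sim G^2/(2m)$. In that regime no mechanism has a substantially better worst-case excess than returning $w^o$.
2. *Comparison with the surrogate of [1].* Its exact minimizer has excess $(1+\sqrt{m/M})^2\,\Pi$ on the first instance of Appendix D.3. This factor tends to $4$ as $p\to0$. Moreover, the surrogate gap of Algorithm 1 tends to zero, whereas the bound in [1, Theorem 6.4] contains terms that do not decay.
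3. *Weights and sampling.* The proof of Theorem 6.4(a) uses only unbiasedness and the variance of the aggregate gradient. For unequal weights it holds with $\tau^2=A^2\sigma^2\sum_i(p_i')^2/E$. If each round samples $n_0$ clients independently from $(p_i')$, and Assumption 5.2 holds with $\beta=0$, it holds with $\tau^2=A^2(\zeta^2+\sigma^2/E)/n_0$.

## 7 Conclusion

For smooth strongly convex clients, the best and worst verification–stability frontiers are explicit curves, and both are realized in one dimension. Under uniformly bounded heterogeneity, the worst-case curve extends to fairness. Losing access to the departing clients has an exact additional cost, which a surrogate with geometric-mean curvature attains.

## References

[1] J. Shao, T. Lin, X. Cao, B. Luo. Federated unlearning: a perspective of stability and fairness. arXiv:2402.01276, 2024.

[2] J. Shao, T. Lin, X. Zhang, Q. Yang, B. Luo. Beyond right to be forgotten: managing heterogeneity side effects through strategic incentives. arXiv:2410.15045.

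[3] FedShard: federated unlearning with efficiency fairness and performance fairness. arXiv:2508.09866.

[4] Z. Wang et al. FUPareto: bridging the forgetting-utility gap in federated unlearning via Pareto augmented optimization. arXiv:2602.01852.

[5] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.

[6] X. Cheng, I. Shomorony, H. Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.

[7] K. Kuwaranancharoen, S. Sundaram. On the set of possible minimizers of a sum of known and unknown functions. ACC, 2020.

[8] M. Zamani, F. Glineur, J. M. Hendrickx. On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467.

[9] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

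[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. SIAM Journal on Optimization, 2012 and 2013.

[12] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[13] M. P. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. SIAM Journal on Scientific Computing, 2012.

[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof of Lemma 5.4 and Theorem 5.5

### A.1 Standard facts

Every convex $k$-smooth function on $\mathbb R^d$ satisfies [10, Theorem 2.1.5]

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac1{2k}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2. \tag{4}$$

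Let $\mathcal C_k$ be the set of such functions with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $\varphi\in\mathcal C_k$, (4) gives $\|\nabla\varphi\|^2\le2k\varphi$. Differentiating $\sqrt{\varphi+\epsilon}$ and letting $\epsilon\downarrow0$ shows that $\sqrt\varphi$ is $\sqrt{k/2}$-Lipschitz.

A function $f$ is $\mu$-strongly convex and $L$-smooth exactly when

$$f(w)=f(0)+\langle\nabla f(0),w\rangle+\tfrac\mu2\|w\|^2+\varphi_f(w)\quad\text{with }\varphi_f\in\mathcal C_\ell.$$

In Appendices A–C we translate so that $w^*=0$. A deterministic model $w$ then has

$$
\begin{aligned}
V(w)&=\Delta+\langle\nabla R(0),w\rangle+\tfrac\mu2\|w\|^2+\varphi_R(w),\\
S(w)&=\tfrac\mu2\|w\|^2+(1-p)\varphi_R(w)+p\varphi_U(w).
\end{aligned}\tag{5}
$$

### A.2 Proof of Lemma 5.4

First fix a deterministic $w$. Put $z=-\nabla R(0)/\mu$ and $t=g/\mu-\|w-z\|$. Since $\|z\|=g/\mu$, we have $t\le\|w\|$. Let $k(t)=\Delta-gt+\mu t^2/2$, which decreases on $(-\infty,g/\mu]$. Completing the square in (5) gives

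$$V(w)=k(t)+\varphi_R(w),\qquad S(w)\ge\tfrac\mu2[t]_+^2+(1-p)\varphi_R(w). \tag{6}$$

Also, $V_{\rm lo}(t_{\rm lo})=0$ means that $-k(t_{\rm lo})=\frac\ell2(t_{\rm lo}-s_{\rm lo})^2$.

**Case 1: $t\le0$.** Then $V(w)\ge\Delta=V_{\rm lo}(0)$ and $S(w)\ge0=S_{\rm lo}(0)$.

**Case 2: $t\ge t_{\rm lo}$.** Since $V(w)\ge0$,

$$\varphi_R(w)\ge-k(t)\ge\tfrac\ell2(t_{\rm lo}-s_{\rm lo})^2. \tag{7}$$

Thus $S(w)\ge S_{\rm lo}(t_{\rm lo})$ by (6), and $V(w)\ge0=V_{\rm lo}(t_{\rm lo})$.

**Case 3: $0<t<t_{\rm lo}$.** Move from $w$ toward $z$ by the distance $t_{\rm lo}-t$, which is at most $\|w-z\|$. The resulting point has parameter $t_{\rm lo}$, so (7) applies to it. The Lipschitz property of $\sqrt{\varphi_R}$ gives

$$\sqrt{\varphi_R(w)}\ge\sqrt{\ell/2}\,\big((t_{\rm lo}-s_{\rm lo})-(t_{\rm lo}-t)\big).$$

Hence $\varphi_R(w)\ge\frac\ell2[t-s_{\rm lo}]_+^2$. By (6), $V(w)\ge V_{\rm lo}(t)$ and $S(w)\ge S_{\rm lo}(t)$.

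In all cases the claim holds at the projection $\bar t(w)$ of $t$ onto $[0,t_{\rm lo}]$. Both $V_{\rm lo}$ and $S_{\rm lo}$ are convex. For a random model, Jensen's inequality therefore gives the claim at $\mathbb E\bar t(w^u)$. ∎

### A.3 Proof of Theorem 5.5

Projecting $t\in\mathbb R$ onto $[0,t_{\rm lo}]$ increases neither $V_{\rm lo}$ nor $S_{\rm lo}$. So the function

$$V_{\rm lo}(t)+\lambda S_{\rm lo}(t)=\Delta-\frac{g^2}{2m}+\frac m2\Big(t-\frac gm\Big)^2+\frac{A\ell}2[t-s_{\rm lo}]_+^2$$

has the same minimum on that interval as on $\mathbb R$. The minimum of the sum of its last two terms is $\frac{mA\ell}{2(m+A\ell)}[g/m-s_{\rm lo}]_+^2$. With Lemma 5.4 and $g=ph$, this proves (2).

For sharpness, give every remaining client the objective $V_{\rm lo}(x)$, and every departing client the objective $\frac{1-p}pgx+\frac\mu2x^2$. These satisfy Assumption 5.1, and $F=(1-p)\Delta+S_{\rm lo}$. Thus $w^*=0$, the instance has the prescribed $h$ and $\Delta$, and its metrics are as claimed. ∎

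## B Proof of Corollary 5.6

Take $t$ from Lemma 5.4.

**(a)** Put $y=\mu t+\ell[t-s_{\rm lo}]_+$. The function $V_{\rm lo}$ is $L$-smooth, has minimum zero, and has derivative $y-g$ at $t$. Hence $V\ge(g-y)^2/(2L)$.

We have $0\le y\le Lt$, and Cauchy–Schwarz gives $y^2\le L(\mu t^2+\ell[t-s_{\rm lo}]_+^2)$. Therefore

$$S\ge\frac{1-p}2\big(\mu t^2+\ell[t-s_{\rm lo}]_+^2\big)+\frac{p\mu}2t^2\ge\frac{ay^2}{2L^2}.$$

Minimizing $(g-y)^2/(2L)+\lambda ay^2/(2L^2)$ over $y$ proves the bound. If $\Delta=g^2/(2L)$, then $s_{\rm lo}=0$ and the instance of A.3 attains it. If $p\le\frac12$, then $a/(L+a)\ge\frac13$.

**(b)** We have $V\ge\Delta-gt$ and $S\ge\mu t^2/2$. By (a),

$$\Delta\le V+\sqrt{6L(V+S)}\sqrt{2S/\mu}\le(1+\sqrt{12\kappa})(V+S).$$

For the example, put $u=\kappa^{-1/2}$, $g=\mu+\ell u$ and $\Delta=\mu/2+\ell u-\ell u^2/2$. These parameters are admissible, with $s_{\rm lo}=1-u$ and $t_{\rm lo}=1$. We have $\Delta\ge(\mu+\ell u)/2\ge\mu\sqrt\kappa/2$. On the instance of A.3, the model $x=1$ has $V=0$ and $S\le\mu/2+\ell u^2/2\le\mu$.

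**(c)** Let $v=\nabla\varphi_R(w^o)$ and $v'=\nabla\varphi_U(w^o)$. Then $|h_o-h|\le\|v-v'\|$. By (4) and (5),

$$\delta=S(w^o)\ge\frac{(1-p)\|v\|^2+p\|v'\|^2}{2\ell}\ge\frac{p(1-p)}{2\ell}\|v-v'\|^2.$$

For $p\le\frac12$ this gives $ph\ge ph_o-2\sqrt{pL\delta}$. Now apply (a). ∎

## C Proof of Theorem 5.8

**(a)** We use the classical Łojasiewicz argument for the length of a gradient curve. Solve

$$w'(r)=-\frac{\nabla R(w(r))}{\|\nabla R(w(r))\|},\qquad w(0)=0,$$

on its maximal interval $[0,r_0)$ in $\mathbb R^d\setminus\{w^{r*}\}$, where the vector field is locally Lipschitz. The curve has unit speed, so $\|w(r)\|\le r$. For $v(r)=V(w(r))>0$, smoothness and strong convexity give

$$v'(r)=-\|\nabla R(w(r))\|\le-\max\big\{g-Lr,\ \sqrt{2\mu v(r)}\big\}.$$

As long as the curve exists, the first bound gives $v\le V_{\rm hi}$ on $[0,s_{\rm hi}]$. The second gives $(\sqrt v)'\le-\sqrt{\mu/2}$. Since $V_{\rm hi}(r)=\frac\mu2(t_{\rm hi}-r)^2$ on $[s_{\rm hi},t_{\rm hi}]$, the inequality $v\le V_{\rm hi}$ persists there.

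It follows that $r_0\le t_{\rm hi}$. The curve has a limit at $r_0$, and by maximality this limit is $w^{r*}$. Include it as the endpoint.

Fix $t\in[0,t_{\rm hi}]$. We have $v(0)=\Delta\ge V_{\rm hi}(t)\ge v(\min\{t,r_0\})$. So some $r\le\min\{t,r_0\}$ has $v(r)=V_{\rm hi}(t)$. At $w=w(r)$, (5) gives

$$
\begin{aligned}
S(w)&\le(1-p)\big(V(w)-\Delta-\langle\nabla R(0),w\rangle\big)+\tfrac{pL}2\|w\|^2\\
&\le(1-p)\big(V_{\rm hi}(t)-\Delta+gt\big)+\tfrac{pL}2t^2=S_{\rm hi}(t).
\end{aligned}
$$

The quantity $u_i-\bar u$ is the change of $f_i-R$ along the curve. By Cauchy–Schwarz and Assumption 5.2,

$$
\begin{aligned}
Q(w)&\le\int_0^r\sum_{i\notin\mathcal J}p_i'\|\nabla(f_i-R)(w(s))\|\,ds\\
&\le\int_0^r\big(\zeta-\beta v'(s)\big)\,ds\le\zeta t+\beta\big(\Delta-V_{\rm hi}(t)\big).
\end{aligned}
$$

**(b)** Sufficiency is (a). For necessity, take two equally weighted remaining clients with objectives $V_{\rm hi}(x)\pm\zeta x$, and let $U(x)=\frac{1-p}pgx+\frac L2x^2$. Then $R=V_{\rm hi}$ and $F=(1-p)\Delta+S_{\rm hi}$. The instance has the prescribed parameters and satisfies Assumptions 5.1 and 5.2 with $\beta=0$.

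A random model with finite $V$ has a finite mean $\bar x$. It satisfies $Q=\zeta|\bar x|$, and Jensen's inequality gives $V\ge V_{\rm hi}(\bar x)$ and $S\ge S_{\rm hi}(\bar x)$. Projecting $\bar x$ onto $[0,t_{\rm hi}]$ increases none of these three expressions. ∎

## D Analysis of the Surrogate

In Appendices D and E we translate so that $w^o=0$. Up to additive constants,

$$H(w)=\langle b,w\rangle+\psi(w)+\tfrac m2\|w\|^2+\chi(w),\qquad \widehat H(w)=\langle b,w\rangle+\psi(w)+\tfrac c2\|w\|^2,$$

where $b=\nabla H(0)$, $\psi=A\varphi_R\in\mathcal C_{A\ell}$ and $\chi=\lambda p\varphi_U\in\mathcal C_{M-m}$. In particular, $\widehat H$ is $c$-strongly convex and $\Lambda$-smooth, and its minimizer $\hat w$ satisfies $\|\hat w\|\le G/c$.

### D.1 Proof of Lemma 6.1

Put $k=M-m$, $\omega=\sqrt{m/M}$, $v=\nabla\chi(x)$ and $v'=\nabla\chi(y)$. Three instances of (4) are

$$\chi(x)-\chi(y)\le\langle v,x-y\rangle-\frac{\|v-v'\|^2}{2k},\qquad \chi(x)\le\langle v,x\rangle-\frac{\|v\|^2}{2k},\qquad -\chi(y)\le-\frac{\|v'\|^2}{2k}.$$

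Add them with weights $\omega$, $1-\omega$ and $1-\omega$, and use

$$\omega\|v-v'\|^2+(1-\omega)\|v'\|^2\ge\omega(1-\omega)\|v\|^2.$$

Since $(1-\omega^2)/k=1/M$, the result is

$$\chi(x)-\chi(y)\le\langle v,x-\omega y\rangle-\frac{\|v\|^2}{2M}\le\frac M2\|x-\omega y\|^2.\qquad∎$$

### D.2 Proof of Lemma 6.2

Optimality of $\hat w$ gives $b+\nabla\psi(\hat w)=-c\hat w$. For every $y$, convexity of $\psi$ and Lemma 6.1 give

$$
\begin{aligned}
H(\hat w)-H(y)&\le-c\langle\hat w,\hat w-y\rangle+\tfrac m2\big(\|\hat w\|^2-\|y\|^2\big)+\tfrac12\|\sqrt M\hat w-\sqrt m\,y\|^2\\
&=\tfrac12(\sqrt M-\sqrt m)^2\|\hat w\|^2\le\Pi.
\end{aligned}
$$

All terms involving $y$ cancel because $c=\sqrt{mM}$.

The function $H-\widehat H=\chi-\frac{c-m}2\|\cdot\|^2$ has curvature between $-(c-m)$ and $M-c$, and $c-m\le M-c$. Its gradient is therefore $(M-c)$-Lipschitz, and it vanishes at $0$. Strong convexity gives $\mathbb E\|w^u-\hat w\|^2\le2\varepsilon/c$. Consequently,

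$$\mathbb EH(w^u)-H(\hat w)\le\varepsilon+(M-c)\frac Gc\sqrt{\frac{2\varepsilon}c}+(M-c)\frac\varepsilon c=\frac{M\varepsilon}c+2\sqrt{\frac{\Pi M\varepsilon}c},$$

where we used $(M-c)G/c=\sqrt{2M\Pi}$. Adding the two estimates proves the lemma. ∎

### D.3 Proof of Theorem 6.3

Lemma 6.2 with $\varepsilon=0$ gives $\mathcal E_\infty\le\Pi$.

All our minimax lower bounds use instances of the following form. For a unit vector $v_0$ and functions $\varphi_i,\varphi_U\in\mathcal C_\ell$, let

$$
\begin{aligned}
f_i(w)&=-G\langle v_0,w\rangle+\tfrac\mu2\|w\|^2+\varphi_i(w)\qquad(i\notin\mathcal J),\\
U(w)&=\tfrac{1-p}pG\langle v_0,w\rangle+\tfrac\mu2\|w\|^2+\varphi_U(w).
\end{aligned}\tag{8}
$$

Every departing client has objective $U$. Then $w^o=w^*=0$ and $\nabla H(0)=-Gv_0$. The gradients at $w^o$ depend only on $v_0$.

Take $d=1$, $v_0=1$ and $\varphi_i=0$, with either $\varphi_U=0$ or $\varphi_U(x)=\frac\ell2[x]_+^2$. The two objectives are

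$$H_1(x)=-Gx+\tfrac m2x^2,\qquad H_2(x)=H_1(x)+\tfrac{M-m}2[x]_+^2.$$

The mechanism receives the same information on both, so its output has the same law. We may assume that the mean $\bar x$ exists, since otherwise the excess is infinite. By Jensen's inequality:

- if $\bar x\le G/c$, the excess on $H_1$ is at least $\frac m2(G/m-G/c)^2=\Pi$;
- if $\bar x\ge G/c$, the excess on $H_2$ is at least $\frac M2(G/c-G/M)^2=\Pi$.

Hence $\mathcal E_\infty\ge\Pi$. ∎

On the first instance, the surrogate of [1] is minimized at $G/M$. Its excess is $\frac m2(G/m-G/M)^2=(1+\sqrt{m/M})^2\Pi$, as stated in Section 6.2.

## E Proof of Theorem 6.4

### E.1 Upper bound

For this subsection, move the origin to $\hat w$ and put $f=\widehat H-\min\widehat H$. Consider the potential $\Psi=f(x)+\frac c2\|z\|^2$. Initially $\Psi\le G^2/c$.

Condition on the state before iteration $k$, and denote the updated points by $x^+,z^+$. Put $v=\nabla f(y)$ and $u=(1-\theta)z+\theta y$. The estimate $\hat g$ has mean $v$ and variance at most $\tau^2/B_k$. By smoothness and $\theta^2/c=1/\Lambda$,

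$$\mathbb Ef(x^+)\le f(y)-\frac{\|v\|^2}{2\Lambda}+\frac{\tau^2}{2\Lambda B_k},$$

$$\frac c2\,\mathbb E\|z^+\|^2\le\frac c2\|u\|^2-\theta\langle v,u\rangle+\frac{\|v\|^2}{2\Lambda}+\frac{\tau^2}{2\Lambda B_k}.$$

The definition of $y$ gives $\theta u=\theta y+(1-\theta)(y-x)$. By strong convexity,

$$-\theta\langle v,u\rangle\le-\theta\big(f(y)+\tfrac c2\|y\|^2\big)+(1-\theta)\big(f(x)-f(y)\big).$$

Also $\|u\|^2\le(1-\theta)\|z\|^2+\theta\|y\|^2$. Together these inequalities give

$$\mathbb E\Psi^+\le(1-\theta)\Psi+\frac{\tau^2}{\Lambda B_k}.$$

Since $1-\theta\le(1-\theta/2)^2$,

$$\sum_{k=1}^K\frac{(1-\theta)^{K-k}}{B_k}\le\frac4{\theta T}\sum_{j\ge0}(1-\theta/2)^j=\frac8{\theta^2T}.$$

Moreover, $c\ge m$ and $A\le1+\lambda$ imply $\theta^2\ge1/\kappa$. Unrolling the recursion gives

$$\mathbb Ef(w^u)\le\frac1c\Big(G^2e^{-T/(2\sqrt\kappa)}+\frac{8\tau^2}T\Big).$$

Lemma 6.2 and $M/c^2=1/m$ prove (a). ∎

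### E.2 Lower bound: the floor and the noise term

The two instances of D.3, with exact gradients, give $\mathcal E_{T,E}\ge\Pi$. For the other two terms we use (8) with $\varphi_U=0$. The hypotheses of (b) imply $A\ge(1+\lambda)/2$ and $\ell\ge L/2\ge\mu$.

The noise term is zero if $\sigma=0$, so let $\sigma>0$. Take $d=1$, $v_0=1$ and $\epsilon=\min\{G/3,\tau/\sqrt T\}$. In the first instance all $\varphi_i$ vanish. In the second,

$$\varphi_i(0)=0,\qquad \varphi_i'(x)=\frac1A\min\Big\{\frac m2[x]_+,\ \epsilon\Big\}.$$

These functions belong to $\mathcal C_\ell$, because $m/(2A)\le\mu\le\ell$. Since $\epsilon\le G/3$, the two minimizers of $H$ are $G/m$ and $(G-\epsilon)/m$. By strong convexity, the two excesses at any point sum to at least $\epsilon^2/(4m)$.

Add independent $N(0,\sigma^2)$ noise to each answer. At every query point, the two means differ by at most $\epsilon/A$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most

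$$\frac{nET\epsilon^2}{2A^2\sigma^2}\le\frac12.$$

By Pinsker's inequality, the output laws have total variation distance at most $\frac12$. The expected excesses therefore sum to at least $\epsilon^2/(8m)$. One of them is at least

$$\frac{\epsilon^2}{16m}\ge\frac{\min\{G^2,\tau^2/T\}}{144m}.$$

### E.3 Lower bound: the communication term

Here all gradients are exact.

**Construction.** Put $\alpha=A\ell\lfloor n/2\rfloor/(3n)$, so that $\alpha\ge A\ell/9\ge m\kappa/36$. Let $\rho\in(0,1)$ solve $\alpha(1-\rho)^2=m\rho$. Since $(\log\rho)^2\le(1-\rho)^2/\rho$,

$$\rho\ge e^{-6/\sqrt\kappa}. \tag{9}$$

Take an integer $q>T$ and orthonormal vectors $v_0,\dots,v_q\in\mathbb R^d$. Define the *links*

$$a_0=\sqrt{1-\rho}\,v_0-v_1,\qquad a_j=v_j-v_{j+1}\ \ (1\le j<q),\qquad a_q=\sqrt{1-\rho}\,v_q.$$

Each has squared norm at most $2$, and distinct links with indices of the same parity are orthogonal. For $0\le\eta\le1/(6(q+1))$, let

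$$N_j(w)=\tfrac12\big[\langle a_j,w\rangle-\eta\|w\|\big]_+^2+\eta\|w\|^2.$$

This function is continuously differentiable, and its gradient is locally Lipschitz away from $0$. Where the expression in brackets is negative, its Hessian is $2\eta I$. Where it is positive, the Hessian is

$$(a_j-\eta e)(a_j-\eta e)^\top-\eta(\langle a_j,e\rangle-\eta)(I-ee^\top)+2\eta I,\qquad e=w/\|w\|.$$

Thus $0\preceq\nabla^2N_j\preceq a_ja_j^\top+6\eta I$ almost everywhere. It follows that the sum of the $N_j$ over either parity belongs to $\mathcal C_3$.

Give $\lfloor n/2\rfloor$ clients the function $\varphi_i=\frac\ell3\sum_{j\text{ even}}N_j$, and another $\lfloor n/2\rfloor$ clients the function $\varphi_i=\frac\ell3\sum_{j\text{ odd}}N_j$. A leftover client has $\varphi_i=0$. The resulting objective is

$$H_\eta(w)=-G\langle v_0,w\rangle+\tfrac m2\|w\|^2+\alpha\sum_{j=0}^qN_j(w).$$

**The minimizer.** Let $w_\eta$ minimize $H_\eta$. For $\eta=0$,

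$$w_0=\frac G{m(1+\rho)}\Big(v_0+\sqrt{1-\rho}\sum_{j=1}^q\rho^jv_j\Big).$$

Indeed, all $\langle a_j,w_0\rangle$ are positive. Stationarity along $v_1,\dots,v_q$ reduces to $m\rho=\alpha(1-\rho)^2$, and along $v_0$ to $m+\alpha(1-\rho)^2=m(1+\rho)$.

Let $P$ be the projection onto the span of $v_{T+1},\dots,v_q$. As $q\to\infty$,

$$\|Pw_0\|^2\to\frac{G^2\rho^{2T+2}}{m^2(1+\rho)^3}>D^2,\qquad\text{where } D:=\frac{G\rho^{T+1}}{\sqrt8\,m}.$$

Fix $q$ with $\|Pw_0\|>D$. We have $\|w_\eta-w_0\|\le\|\nabla H_\eta(w_0)\|/m\to0$ as $\eta\to0$, and this bound depends neither on $d$ nor on the frame. We can therefore fix $\eta>0$, independently of both, such that

$$\|Pw_\eta\|-\eta\|w_\eta\|\ge(1+\eta)D.$$

Suppose that $\|Pw\|\le\eta\|w\|$. Then

$$\|w-w_\eta\|\ge\|Pw_\eta\|-\eta\|w_\eta\|-\eta\|w-w_\eta\|,$$

so $\|w-w_\eta\|\ge D$. By strong convexity,

$$\|Pw\|\le\eta\|w\|\quad\Longrightarrow\quad H_\eta(w)-\min H_\eta\ge mD^2/2. \tag{10}$$

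**Each round reveals at most one direction.** Draw the frame uniformly at random, and fix the mechanism's random seed. Define a *truncated run* as follows: in round $t$, the oracle omits the first summand of $N_j$ for every $j\ge t$. In this run, everything through round $t$ depends only on $v_0,\dots,v_t$.

Consider a query $w$ in round $t$ of the truncated run, made by a client that holds a link $j\ge t$. We claim that $w$ depends only on $v_0,\dots,v_{j-1}$. For $j>t$ this is immediate. For $j=t$, the earlier rounds involve only $v_0,\dots,v_{t-1}$. So do the client's current answers, because it does not hold link $t-1$.

Conditionally on $v_0,\dots,v_{j-1}$, the direction of $a_j$ is uniform in their orthogonal complement. Markov's inequality applied to $\langle a_j,w\rangle^2$ gives

$$\Pr\big(\langle a_j,w\rangle>\eta\|w\|\big)\le\frac2{\eta^2(d-q)}.$$

Likewise, the output $w^u$ of the truncated run depends only on $v_0,\dots,v_T$, so

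$$\Pr\big(\|Pw^u\|>\eta\|w^u\|\big)\le\frac q{\eta^2(d-q)}.$$

There are at most $nET(q+1)$ pairs of a query and a link. For $d$ large enough, independently of the seed, none of these events occurs with probability at least $\frac12$. In that case every omitted summand has zero gradient at the corresponding query. By induction over the queries, the true and truncated runs then coincide, and (10) applies to their common output.

Averaging over the seed and the frame shows that some fixed frame gives expected excess at least

$$\frac{mD^2}4=\frac{G^2\rho^{2T+2}}{32m}\ge\frac{G^2}{32m}e^{-24T/\sqrt\kappa},$$

where we used (9) and $2T+2\le4T$. This completes the proof of (b). ∎

## F Limitations

The results are theoretical and require smoothness and strong convexity. As in [1], $V$ measures loss on the remaining clients and is not a privacy certificate. The three-way frontier is exact for $\beta=0$; for $\beta>0$ we prove only achievability. The lower bound in Theorem 6.4 assumes equal weights, and its communication term uses high dimension and places no restriction on $\zeta$ or $\beta$. We do not determine the exact constants for finitely many rounds.
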